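\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\NN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}

\begin{document}

\title{Covert Block-Activity Codes over Thermal-Loss Bosonic Channels: A Short Proof of the Payload Law and Its Finite-Key Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the payload law $\log M=\Theta(\sqrt n/\log n)$ of Qian and Qian for covert block-activity transmission. In their setting, Willie collects the lost light against a nonzero thermal background, Bob uses a fixed Gaussian receiver, and the modulation is shared and circular Gaussian. Every activity pattern up to a given weight is a message, and the blocks receive equal shares of a fixed relative-entropy budget. The converse follows from Fano's inequality on the patterns with one active block. It requires no one-block detection theory, and it extends to joint decoders and to any fixed maximal error below one. Achievability, with the original code and cumulative-sum detector, follows from two uses of Markov's inequality. We also reprove that the same order is achievable with public phase-shift-keying codebooks and $O(\sqrt n)$ secret bits. Here one classical Gaussian integral replaces the weighted operator expansions of the original argument.
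\end{abstract}

\begin{IEEEkeywords}
Block-activity coding, bosonic channels, covert communication, Fano's inequality, secret keys.
\end{IEEEkeywords}

\section{Introduction}

In covert communication, Alice must deliver a message to Bob while a warden, Willie, remains unsure that she transmitted at all. Over $n$ uses of a lossy bosonic channel with thermal noise, she can send on the order of $\sqrt n$ nats in this way \cite{Bash2015,Bullock2020}. Qian and Qian \cite{QQ} considered messages that are carried by the choice of at most $K$ active blocks out of $N$, with Bob deciding on each block before the next one begins. Their main result \cite[Theorems~5 and~6]{QQ} is that, for a fixed covertness budget and the symmetric architecture recalled in Assumption~\ref{ass:sym} below, the optimal number $M$ of messages satisfies
\begin{equation}
\log M=\Theta\!\left(\frac{\sqrt n}{\log n}\right).
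\label{eq:law}
\end{equation}
This paper gives a simpler proof of both directions.

The proof in \cite{QQ}, the only one we know of, is built on a theory of detection in a single block. Its converse uses the independence of the block decisions to bound their false-alarm and miss probabilities. It then passes through a binary-divergence latency bound, an exact energy--information frontier, and an expansion of the inverse of Willie's cost function. Its achievability part uses a martingale maximal inequality, a large-deviation rate function for the shared symbols, and a conditional Gaussian tail bound.

These steps can be avoided. The codebook contains the $N$ patterns with exactly one active block, and Bob must tell them apart. One active block must therefore deliver on the order of $\log N$ nats, whatever decoder he uses. With $L$ active samples and a $1/K$ share of the budget, it delivers only $O(\sqrt{L/K})$ nats. Since $NL\le n$,
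\begin{equation}
\sqrt{NK}\,\log N=O(\sqrt n).
\label{eq:mechanism}
\end{equation}
A one-line count gives $\log M\le2\sqrt{NK}\le 2N$, and the converse follows. In the other direction, the detection threshold is a multiple of $\log K$, so polynomial losses in a union bound do not affect the order. Markov's inequality is then enough for both types of error.

The individual tools are known. Fano's inequality on a subfamily with one unknown location is a standard device in sparse support recovery; the closest instance is the ``restricted ensemble B'' of Wang, Wainwright, and Ramchandran \cite{WWR}. The detector is Page's cumulative-sum (CUSUM) test \cite{Page}. Our miss bound is the Chernoff argument that Huang and Veeravalli \cite[proof of Theorem~2]{HV} apply to that test, with the exponent fixed at $1/2$. The use of a key-selected random codebook for covertness follows the resolvability approach of Bloch \cite{Bloch}, and the second-moment formula for a Gaussian mixture is familiar from minimax testing \cite{IS}. The model, the code, and the scaling of its parameters are due to \cite{QQ}. What we add is a shorter route through them.

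There are three theorems. First, Theorem~\ref{thm:ach} proves the achievability statement \cite[Theorem~5]{QQ} with explicit constants. Second, Theorem~\ref{thm:conv} proves the converse \cite[Theorem~6]{QQ} without assuming block-local decisions or vanishing error. Together they give \eqref{eq:law}. Third, Theorem~\ref{thm:key} proves the finite-key statement \cite[Theorem~7]{QQ}. The original proof of that statement rests on six further lemmas, including Taylor expansions in a weighted Hilbert--Schmidt norm and a quantum soft-covering bound. We instead view Willie's state as the image of a classical Gaussian mixture, and we use periodic codewords so that one calculation covers every onset.

The scope is as follows. Willie has access only to the lost light, and Bob's measurement is fixed. The converse requires the full weight-constrained codebook and shared Gaussian modulation, so it is not a converse for arbitrary covert codes. We do not optimize constants. The one-block frontier, the one-block latency law, and the full-horizon reference of \cite{QQ} are neither used nor reproved.

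Section~\ref{sec:model} recalls the model. Section~\ref{sec:one} gives two elementary estimates, and Section~\ref{sec:law} derives \eqref{eq:law} from them. Section~\ref{sec:key} treats finite keys, and Section~\ref{sec:conclusion} concludes.

\section{Operational Model}
\label{sec:model}

This section restates the setting of \cite{QQ}, largely in the same notation. Logarithms are natural unless a base is shown, and $D(\cdot\|\cdot)$ is the classical or quantum relative entropy.

\subsection{Channel and Willie's state}

The channel is a beam splitter of transmissivity $\eta\in(0,1)$ whose environment is thermal with mean photon number $\bar n_B$. Write $\tau_y$ for the thermal state of mean photon number $y$. It is diagonal in the Fock basis, with entries $y^k/(y+1)^{k+1}$. Alice's idle input is $\tau_{\bar n_{\rm in}}$. In an active use $t$ of energy $E$, she displaces this state by $\sqrt E\,S_t$, where the symbol $S_t\in\mathbb C$ is known to Bob and hidden from Willie. By \emph{Gaussian symbols} we mean independent symbols $S_t\sim\CN(0,1)$.

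Put $a_W=1-\eta$ and $\bar n_W=(1-\eta)\bar n_{\rm in}+\eta\bar n_B$. As in \cite{QQ}, we assume $\bar n_W>0$. Willie receives $\tau_{\bar n_W}$ in an idle use, and the same state displaced by $\sqrt{a_WE}\,S_t$ in an active use.

For a probability measure $Q$ on $\mathbb C^L$, let
\begin{equation}
\Phi(Q)=\int\ket z\bra z\,dQ(z)
\label{eq:Phi}
\end{equation}
be the corresponding mixture of $L$-mode coherent states. By the Glauber--Sudarshan representation \cite{Glauber,Sudarshan}, the state $\tau_y$ displaced by $\alpha$ equals $\Phi(\CN(\alpha,y))$. Variances of independent Gaussians add, so averaging over a Gaussian symbol leaves Willie with $\tau_{\bar n_W+a_WE}$. The cost of such an active use is
\begin{equation}
g(E)=D(\tau_{\bar n_W+a_WE}\|\tau_{\bar n_W}).
\end{equation}
Relative entropy is additive on product states, so these costs add over uses.

\subsection{Bob's observations}

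Bob's receiver is described by a readout matrix $C$ and a covariance $\Sigma_0\succ0$. Let $X_t=\sqrt2\,(\Re S_t,\Im S_t)^\top$, so that $X_t\sim\NN(0,I_2)$ for Gaussian symbols. Given the symbols, the outputs $Y_t$ are independent. Their law is $\NN(0,\Sigma_0)$ in an idle use and $\NN(d_t,\Sigma_0)$ in an active use, where $d_t=\sqrt{\eta E}\,CX_t$. Define
\begin{equation}
G=C^\top\Sigma_0^{-1}C,\qquad
Z_t=\frac\eta2X_t^\top GX_t,\qquad
\kappa=\frac\eta2\Tr G.
\end{equation}
As in \cite{QQ}, we assume $\kappa>0$. For Gaussian symbols, $\E Z_t=\kappa$.

The active-to-idle log-likelihood ratio is $\ell_t=d_t^\top\Sigma_0^{-1}Y_t-EZ_t$. Given $S_t$, it is normal with variance $2EZ_t$, and its mean is $-EZ_t$ in an idle use and $EZ_t$ in an active use. Writing $\E_0$ and $\E_1$ for these two cases, we obtain
\begin{equation}
\E_0[e^{\ell_t}\mid S_t]=1,\qquad
\E_1[e^{-\ell_t/2}\mid S_t]=e^{-EZ_t/4},\qquad
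\E_1[\ell_t\mid S_t]=EZ_t.
\label{eq:moments}
\end{equation}

\subsection{Code and performance criteria}

The $n=NB$ uses form $N$ blocks of length $B=L+L_{\rm start}$. In an active block, Alice uses positions $\nu+1,\ldots,\nu+L$ with energies $E_1,\ldots,E_L$ and is idle elsewhere. The onset $\nu\in\{0,\ldots,L_{\rm start}\}$ is unknown to Bob and may differ from block to block. The codebook $\cC_{N,K}$ consists of all patterns with at most $K$ active blocks, so
\begin{equation}
M=\sum_{j=0}^K\binom Nj.
\end{equation}

Let $\rho_{W|m,\boldsymbol\nu}$ be Willie's state for message $m$ and onsets $\boldsymbol\nu$, averaged over the secret symbols. The code is \emph{covert} with budget $\delta>0$ if
\begin{equation}
\max_{m,\boldsymbol\nu}D\big(\rho_{W|m,\boldsymbol\nu}\,\big\|\,\tau_{\bar n_W}^{\otimes n}\big)\le\delta.
\label{eq:covert}
\end{equation}
A decoder estimates the pattern from $(S^n,Y^n)$. Its maximal error $P_{\rm e}^{\max}$ is the largest probability, over $m$ and $\boldsymbol\nu$, that the estimate is not exactly the transmitted pattern. The law \eqref{eq:law} refers to the following class of code sequences.

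\begin{assumption}[Symmetric architecture of \cite{QQ}]
\label{ass:sym}
The codebook is $\cC_{N,K}$ with $1\le K\le N/2$, and the symbols are Gaussian. All active blocks use one energy vector, not necessarily uniform, with $\sum_tg(E_t)\le\delta/K$. Bob applies one deterministic binary rule separately to the symbols and outputs of each block. These choices may depend on $n$, and $P_{\rm e}^{\max}\to0$.
\end{assumption}

\section{One-Block Estimates for Willie and Bob}
\label{sec:one}

Only two facts about a single block are needed. The first compares Willie's cost with a quadratic, and the second bounds the errors of the CUSUM test.

\subsection{Quadratic bounds on Willie's cost}

\begin{lemma}[Two-sided quadratic bound]
\label{lem:cost}
The function $g$ is an increasing bijection of $[0,\infty)$, and
\begin{equation}
g(E)\le c_WE^2,\qquad c_W=\frac{a_W^2}{2\bar n_W(\bar n_W+1)}.
\end{equation}
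For each $\delta>0$, there is $c_\delta>0$ such that $g(E)\ge c_\delta E^2$ whenever $g(E)\le\delta$.
\end{lemma}

\begin{proof}
Put $y=\bar n_W+a_WE$. Both states are diagonal with geometric entries, so
\[
g(E)=y\log\frac y{\bar n_W}-(y+1)\log\frac{y+1}{\bar n_W+1}.
\]
Hence $g(0)=g'(0)=0$ and $g''(E)=a_W^2/[y(y+1)]>0$, which shows that $g$ increases continuously to infinity. By Taylor's theorem, $g(E)=\frac12g''(E')E^2$ for some $E'\in[0,E]$. Since $g''$ is decreasing, the two bounds hold with $c_W=\frac12g''(0)$ and $c_\delta=\frac12g''(g^{-1}(\delta))$.
\end{proof}

\subsection{CUSUM errors from Markov's inequality}

Suppose that all active uses have the same energy $E>0$, and fix $h>0$. In each block, Bob starts from $W_0=0$ and computes $W_t=\max\{0,W_{t-1}+\ell_t\}$. Let $T_h$ be the first $t$ with $W_t\ge h$. He declares the block active if $T_h\le B$. We write $\Prb_0$ for the law of an idle block and $\Prb_{1,\nu}$ for that of an active block with onset $\nu$.

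\begin{lemma}[False alarms and misses]
\label{lem:cusum}
Suppose that the symbols are either Gaussian, or deterministic with $Z_t\ge\kappa$ for all $t$. Then, for every onset $\nu$,
\begin{equation}
\Prb_0(T_h\le B)\le B^2e^{-h},\qquad
\Prb_{1,\nu}(T_h>\nu+L)\le e^{h/2}\left(1+\frac{\kappa E}2\right)^{-L/2}.
\label{eq:cusum}
\end{equation}
\end{lemma}

\begin{proof}
For an interval $I$ of positions, put $\Lambda_I=\sum_{t\in I}\ell_t$. Unrolling the recursion shows that $T_h\le t$ exactly when $\Lambda_I\ge h$ for some interval $I\subseteq\{1,\ldots,t\}$.

In an idle block, $e^{\Lambda_I}$ has mean one by \eqref{eq:moments}, so $\Prb_0(\Lambda_I\ge h)\le e^{-h}$. There are at most $B^2$ intervals, which proves the first bound.

In an active block, take $I=\{\nu+1,\ldots,\nu+L\}$. Markov's inequality for $e^{-\Lambda_I/2}$ and \eqref{eq:moments} give
\[
\Prb_{1,\nu}(T_h>\nu+L)\le\Prb_{1,\nu}(\Lambda_I<h)\le e^{h/2}\prod_{t\in I}\E\big[e^{-EZ_t/4}\big].
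\]
For Gaussian symbols, each factor equals $\det(I_2+\eta EG/4)^{-1/2}$. Since $G\succeq0$, the determinant is at least $1+\eta E\Tr G/4=1+\kappa E/2$. For deterministic symbols, each factor is at most $e^{-\kappa E/4}\le(1+\kappa E/2)^{-1/2}$.
\end{proof}

\section{End-to-End Payload Law}
\label{sec:law}

We now prove the two directions of \eqref{eq:law}. Achievability uses Lemma~\ref{lem:cusum} and the upper bound on $g$. The converse uses only the lower bound on $g$.

\subsection{Achievability With Block Deadlines}

\begin{theorem}[Block-activity achievability]
\label{thm:ach}
Fix $\delta>0$, $\varrho\ge2$, $\lambda\ge0$, and $A\ge256c_W/(\kappa^2\delta)$. For integers $K\ge2$, let
\begin{equation}
N=\lceil\varrho K\rceil,\qquad
L=\lceil AK\log^2K\rceil,\qquad
L_{\rm start}\le\lambda L,\qquad
h=4\log K.
\label{eq:scaling}
\end{equation}
Use the codebook $\cC_{N,K}$, Gaussian symbols, the energy $E=g^{-1}(\delta/(KL))$, and the CUSUM test in each block. Then \eqref{eq:covert} holds and, as $K\to\infty$,
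\[
P_{\rm e}^{\max}\le K^{-1+o(1)},\qquad
\log M=\Theta(K)=\Theta\!\left(\frac{\sqrt n}{\log n}\right).
\]
\end{theorem}

\begin{proof}
Every message has at most $KL$ active uses, each of cost $\delta/(KL)$. This proves \eqref{eq:covert}.

Lemma~\ref{lem:cost} gives $E\ge\sqrt{\delta/(c_WKL)}$, so the choice of $A$ yields
\begin{equation}
\kappa LE\ge16\log K.
\label{eq:drift}
\end{equation}
Apply Lemma~\ref{lem:cusum} to the at most $N$ idle blocks and the at most $K$ active blocks. By \eqref{eq:scaling} and \eqref{eq:drift},
\begin{equation}
P_{\rm e}^{\max}\le\frac{NB^2}{K^4}+K^3\left(1+\frac{8\log K}L\right)^{-L/2}=K^{-1+o(1)}.
\label{eq:error}
\end{equation}
The last step uses $NB^2=\Theta(K^3\log^4K)$ and $(\log K)/L\to0$.

Finally, $2^K\le M\le2^N$ gives $\log M=\Theta(K)$, and $n=NB=\Theta(K^2\log^2K)$ gives $K=\Theta(\sqrt n/\log n)$.
\end{proof}

\subsection{Converse From the Weight-One Patterns}

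We use Fano's inequality in the following standard form \cite{CT}. Suppose that a test among laws $P_1,\ldots,P_N$ errs with probability at most $\epsilon$ under each of them. Then, for every law $P_0$,
\begin{equation}
(1-\epsilon)\log N-\log2\le\frac1N\sum_{b=1}^ND(P_b\|P_0).
\label{eq:fano}
\end{equation}
Indeed, the left side is at most the mutual information between a uniform index and the observation. The right side equals that mutual information plus $D(N^{-1}\sum_bP_b\|P_0)$.

\begin{theorem}[Converse for arbitrary decoders]
\label{thm:conv}
Fix $\delta>0$ and $\epsilon\in(0,1)$. Consider a length-$n$ code with codebook $\cC_{N,K}$, $1\le K\le N$, and Gaussian symbols, in which every active block satisfies $\sum_tg(E_t)\le\delta/K$. If some decoder based on $(S^n,Y^n)$ has $P_{\rm e}^{\max}\le\epsilon$, then
\begin{equation}
\log M=O\!\left(\frac{\sqrt n}{\log n}\right)\qquad(n\to\infty),
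\end{equation}
with a constant that depends only on $\delta$, $\epsilon$, the channel, and the receiver.
\end{theorem}

\begin{proof}
Let $P_b$ be the law of $(S^n,Y^n)$ when block $b$ alone is active, with onset zero. Let $P_0$ be the all-idle law. The symbols have the same distribution under both, so $\log(dP_b/dP_0)$ is the sum of the $\ell_t$ over the $L$ active uses. Each of these uses has $g(E_t)\le\delta$. By \eqref{eq:moments}, the Cauchy--Schwarz inequality, and Lemma~\ref{lem:cost},
\begin{equation}
D(P_b\|P_0)=\kappa\sum_{t=1}^LE_t\le\kappa\sqrt{L\sum_{t=1}^LE_t^2}\le\kappa\sqrt{\frac{\delta L}{c_\delta K}}.
\label{eq:one-block}
\end{equation}
The decoder distinguishes $P_1,\ldots,P_N$ with error at most $\epsilon$, so \eqref{eq:fano} applies. Multiply it by $R=\sqrt{NK}$ and use \eqref{eq:one-block}, $R\le N$, and $NL\le n$:
\begin{equation}
R\,\big[(1-\epsilon)\log R-\log2\big]\le\kappa\sqrt{\frac{\delta n}{c_\delta}}.
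\label{eq:R}
\end{equation}
Since $\log R\ge\frac14\log n$ unless $R<n^{1/4}$, this gives $R=O(\sqrt n/\log n)$.

It remains to count the messages. For $j\le K$ we have $j!\le K^j$, and therefore
\begin{equation}
M\le\sum_{j=0}^K\frac{N^j}{j!}\le\sum_{j=0}^K\left(\frac{R^j}{j!}\right)^2\le\Bigg(\sum_{j=0}^\infty\frac{R^j}{j!}\Bigg)^2=e^{2R}.
\end{equation}
Thus $\log M\le2R=O(\sqrt n/\log n)$.
\end{proof}

Every code sequence satisfying Assumption~\ref{ass:sym} eventually meets the hypotheses of Theorem~\ref{thm:conv} with $\epsilon=1/2$. The codes of Theorem~\ref{thm:ach} satisfy Assumption~\ref{ass:sym}. This completes the proof of \eqref{eq:law}.

\begin{remark}[Unequal block budgets]
\label{rem:unequal}
For $K\le N/2$, the per-block budget in Theorem~\ref{thm:conv} can be replaced by \eqref{eq:covert}, provided that the energy vector of each block does not depend on the message. Fewer than $K$ blocks can cost more than $\delta/K$, since activating $K$ such blocks would violate \eqref{eq:covert}. Apply \eqref{eq:fano} to the remaining blocks, of which there are more than $N/2$. The only change is that $\log2$ becomes $\log4$ in \eqref{eq:R}.
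\end{remark}

\section{Finite-Key Realization With Periodic Codebooks}
\label{sec:key}

This section replaces the Gaussian symbols by a finite key. A public quadrature phase-shift keying (QPSK) codebook is a list of $J$ words in $\{1,i,-1,-i\}^B$. For each block, an independent uniform secret index selects the word that supplies its symbols.

We need one published inequality. For probability measures $Q$ and $Q_0$ on $\mathbb C^L$, the states in \eqref{eq:Phi} satisfy
\begin{equation}
D\big(\Phi(Q)\|\Phi(Q_0)\big)\le D(Q\|Q_0).
\label{eq:dpi}
\end{equation}
This is the data-processing inequality for quantum relative entropy \cite{Uhlmann}, \cite[Ch.~5]{OP}, applied to the channel that prepares $\ket z$ on input $z$.

\begin{theorem}[Finite-key achievability]
\label{thm:key}
Fix $\delta>0$, $\varrho\ge2$, and $\lambda\ge0$, and put $\mu=32a_W/(\kappa\bar n_W)$. Use $\cC_{N,K}$ and the parameters \eqref{eq:scaling} with a fixed $A\ge\mu^2/\delta$, and let
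\[
J=2^{\lceil(\mu+2)\log_2K\rceil},\qquad E=\frac{16\log K}{\kappa L}.
\]
For every $K\ge\max\{2,2/\delta\}$, there is a deterministic public QPSK codebook of size $J$, common to all blocks, for which \eqref{eq:covert} holds. As $K\to\infty$, the CUSUM decoder has $P_{\rm e}^{\max}\le K^{-1+o(1)}$, the payload is $\log M=\Theta(K)=\Theta(\sqrt n/\log n)$, and the key length is
\[
N\log_2J=O(K\log K)=O(\sqrt n)\quad\text{bits}.
\]
\end{theorem}

\begin{proof}
The symbols $\pm1$ give $Z_t=\eta G_{11}$, and the symbols $\pm i$ give $Z_t=\eta G_{22}$. These two values have mean $\kappa$, so we can choose $\omega\in\{1,i\}$ such that $\pm\omega$ give $Z_t\ge\kappa$. Take sign vectors $v^{(1)},\ldots,v^{(J)}\in\{\pm1\}^L$, to be chosen below, and extend each with period $L$. The $j$th codeword is $(\omega v^{(j)}_t)_{t=1}^B$.

For every choice of signs and every value of the key, the deterministic case of Lemma~\ref{lem:cusum} applies, and \eqref{eq:drift} holds with equality. Hence \eqref{eq:error} bounds the error. The payload and key length follow from $2^K\le M\le2^N$ and $n=\Theta(K^2\log^2K)$. Only covertness remains.

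Consider an active block with onset $\nu$. On its $L$ active positions, Willie holds $\Phi(Q)$ in place of $\Phi(Q_0)$, where
\[
Q=\frac1J\sum_{j=1}^JQ_j,\qquad
Q_j=\bigotimes_{t=\nu+1}^{\nu+L}\CN\big(\sqrt{a_WE}\,\omega v^{(j)}_t,\bar n_W\big),\qquad
Q_0=\CN(0,\bar n_W)^{\otimes L}.
\]
If $f_\alpha$ denotes the density of $\CN(\alpha,\bar n_W)$, completing the square gives
\begin{equation}
\int_{\mathbb C}\frac{f_\alpha f_\beta}{f_0}=\exp\frac{2\Re(\alpha\beta^*)}{\bar n_W}.
\label{eq:gauss}
\end{equation}
Put $u=2a_WE/\bar n_W=(\mu\log K)/L$. By \eqref{eq:dpi}, Jensen's inequality, and \eqref{eq:gauss},
\begin{equation}
D\big(\Phi(Q)\|\Phi(Q_0)\big)\le\log\int\frac{dQ}{dQ_0}\,dQ=\log\Gamma,\qquad
\Gamma=\frac1{J^2}\sum_{j,k=1}^J\exp\Big(u\sum_{t=1}^Lv^{(j)}_tv^{(k)}_t\Big).
\label{eq:Gamma}
\end{equation}
Here periodicity lets us replace the window $\nu+1,\ldots,\nu+L$ by $1,\ldots,L$. Thus $\Gamma$ does not depend on the onset.

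Now average $\Gamma$ over independent uniform signs. Each of the $J$ terms with $j=k$ equals $e^{uL}=K^\mu$. Every other term has mean $(\cosh u)^L\le e^{Lu^2/2}$. Since $J\ge K^{\mu+2}$, some choice of signs satisfies $\Gamma\le e^{Lu^2/2}+K^{-2}$. Fix that choice. Using $\log(e^a+b)\le a+b$ for $a,b\ge0$, we obtain
\begin{equation}
\log\Gamma\le\frac{\mu^2\log^2K}{2L}+\frac1{K^2}\le\frac{\mu^2}{2AK}+\frac1{K^2}\le\frac\delta K.
\end{equation}
The secret indices are independent, so Willie's state is a product over blocks. Idle positions cost nothing, and each of the at most $K$ active blocks costs at most $\delta/K$. This proves \eqref{eq:covert}.
\end{proof}

The codewords use only two of the four QPSK phases. Binary phase modulation has a worse covertness constant than full QPSK \cite{Bullock2020}, and \eqref{eq:dpi} need not be tight. Both losses are absorbed by the choice of $A$.

\section{Conclusion}
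\label{sec:conclusion}

The payload law \eqref{eq:law} follows from a quadratic bound on Willie's cost, Markov's inequality, and Fano's inequality. Its finite-key form needs, in addition, only data processing and the second moment of a Gaussian mixture.

The converse also locates the source of the logarithm. With shared Gaussian modulation and a fixed receiver, the full codebook already forces it. The patterns of weight $K$ limit the budget of each block, while the patterns of weight one require a single block to carry on the order of $\log N$ nats. Decisions that couple different blocks and unequal block budgets are among the possible improvements left open in \cite{QQ}. Under the hypotheses of Theorem~\ref{thm:conv} and Remark~\ref{rem:unequal}, neither changes the order. Selected subsets of patterns, other input states, collective quantum measurements at Bob, and the minimum key length are not addressed here.

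\end{document}
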